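\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\NT}{\mathcal N_T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\re}{Re}

\title{The optimal Gevrey index for null controllability of degenerate parabolic and heat equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a one-dimensional degenerate parabolic equation, or the heat equation in dimension $n$, with a bounded memory kernel $b(t,s,x)$ and a control supported in a fixed open set $\omega$. Suppose that $b$ has a limit in the mean at $(t,s)=(T,0)$ which is not zero outside $\overline\omega$. We prove that every Gevrey class of index larger than $1+1/n$ then contains data that cannot be steered to zero. This index is optimal for the degenerate equation, for the heat equation on a cube, and for the heat equation controlled near the whole boundary of a smooth domain. In these three cases every bounded kernel independent of $x$ has arbitrarily small perturbations for which all Gevrey data of index smaller than $1+1/n$ can be steered to zero. We also treat the kernels $\exp(-\kappa s^{-\gamma})q(t,s,x)$, where $q$ is Lipschitz in time and $q(T,0,\cdot)$ is not zero outside $\overline\omega$. They never allow null controllability in $L^2$ if $\gamma<n/(n+2)$. If $\gamma>n/(n+2)$, then in the same three cases suitable factors $q$ give null controllability, and even controllability to rest, with no decay at the final time.
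\end{abstract}

\section{Introduction}

This paper deals with the control, from a fixed region, of the parabolic equation with memory
\begin{equation}\label{sys}
\begin{cases}
\displaystyle y_t-\Div(a\nabla y)=\int_0^t b(t,s,x)\,y(s,x)\,ds+1_\omega u,&(t,x)\in Q=(0,T)\times\Omega,\\
y(0,x)=y_0(x),&x\in\Omega .
\end{cases}
\end{equation}
The set $\omega\subset\Omega$ is open and nonempty, $u\in L^2(Q)$, and $b\in L^\infty((0,T)\times Q)$. We work in one of two settings.
\begin{itemize}
\item[(D)] \emph{The degenerate equation of \cite{AF}.} Here $n=1$, $\Omega=(0,1)$ and $y(t,1)=0$. The coefficient $a\in C([0,1])\cap C^1((0,1])$ vanishes at $0$, is positive on $(0,1]$, and satisfies $xa'\le\alpha a$. In the weakly degenerate case (WD), $\alpha\in[0,1)$ and $y(t,0)=0$. In the strongly degenerate case (SD), $\alpha\in[1,2)$, $a\in C^1([0,1])$ and $(ay_x)(t,0)=0$. In (SD) one also asks that $a(x)/x^{\alpha'}$ be nondecreasing near $0$, for some $\alpha'\in(1,\alpha]$ if $\alpha>1$ and for some $\alpha'\in(0,1)$ if $\alpha=1$.
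\item[(H)] \emph{The heat equation.} Here $\Omega\subset\R^n$ is open and bounded, $a=1$, and $y=0$ on $\partial\Omega$.
\end{itemize}
We denote by $\NT$ the set of $y_0\in L^2(\Omega)$ for which some control gives $y(T)=0$. Null controllability means that $\NT=L^2(\Omega)$.

Memory usually destroys this property. For constant kernels this was shown by Guerrero and Imanuvilov \cite{GI} and by Zhou and Gao \cite{ZG}, and by Zhou and Zhang \cite{ZZ} for weakly degenerate equations. Halanay and Pandolfi \cite{HP} treated $C^1$ convolution kernels. (In \cite{GI,HP} the memory acts on $\Delta y$.) For convolution kernels, controllability to rest also fails in general \cite{IP}, and the known remedy is to move the support of the control \cite{CZZ,WZZ}.

The first negative result for kernels depending on $x$ is recent. Souza and Vanlaere \cite{SV} proved that the heat equation with a $C^\infty$ kernel is not null controllable if $b(T,0,x_0)\ne0$ at some $x_0\notin\overline\omega$. They also gave two higher order conditions of the same kind.

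Positive results with a fixed control region require the kernel to vanish at $t=T$. Lavanya and Balachandran \cite{LB} assumed compact support in $t$, and Tao and Gao \cite{TG} assumed decay like $e^{-C/(T-t)}$. Allal and Fragnelli \cite{AF} extended the latter result to (D), with a higher power of $T-t$. They suggested that such a decay might be necessary.

These works leave two questions open. How much controllability can survive when the kernel does not vanish? How fast must a kernel vanish before null controllability becomes possible? We give sharp answers to both, the second within a natural family of kernels. Let $A=-\Div(a\nabla\,\cdot\,)$ with the boundary conditions above. The regularity of the data is measured in the Gevrey classes
\[
\G^\sigma_\rho=D\big(\exp(\rho A^{1/(2\sigma)})\big),\qquad \sigma,\rho>0,
\]
and the critical numbers are
\[
\sigma_n=1+\frac1n,\qquad \gamma_n=\frac n{n+2}.
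\]
Our negative results hold in (D) and (H) with no further restriction on the geometry. The positive ones hold under the following condition.
\begin{itemize}
\item[(G)] We are in case (D); or in case (H) with $\Omega$ a cube; or in case (H) with $\Omega$ a smooth domain and $\Omega\setminus\omega$ compact. In the first two cases $\omega$ is arbitrary.
\end{itemize}
The results are as follows.
\begin{enumerate}
\item Let $b$ be bounded and measurable, with a limit in the mean at $(t,s)=(T,0)$ that is not zero outside $\overline\omega$. Then no class $\G^\sigma_\rho$ with $\sigma>\sigma_n$ is contained in $\NT$ (Theorem \ref{T1}).
\item Under (G), every bounded kernel independent of $x$ has arbitrarily small perturbations for which $\NT$ contains all the classes with $\sigma<\sigma_n$ (Theorem \ref{T3}). In case (D) the index $\sigma_1=2$ is attained.
\item Let $b=\exp(-\kappa s^{-\gamma})q(t,s,x)$, with $q$ Lipschitz in $(t,s)$ and $q(T,0,\cdot)$ not zero outside $\overline\omega$. If $\gamma<\gamma_n$, null controllability fails for every such $q$ (Theorem \ref{T2}). If $\gamma>\gamma_n$ and (G) holds, it is true for some $q$ uniformly close to $1$. For another $q$, all $L^2$ data can be driven to rest (Theorem \ref{T4}). In case (D) the exponent $\gamma_1=1/3$ is attained.
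\end{enumerate}
So the kernel has to vanish at the corner $(T,0)$, but it need not decay at the final time. Moreover, dependence of the kernel on $x$ can help. For the heat equation on a cube with $b\equiv1$ and $\Omega\setminus\overline\omega\neq\emptyset$, no class with $\sigma>1$ is contained in $\NT$ (Section \ref{S7}). An arbitrarily small smooth perturbation raises the index to $1+1/n$. The kernels in the positive results are constructed, and we do not claim that they are generic.

The proofs rest on a count of degrees of freedom. With attenuation at most $e^{-k}$, the control can send time frequencies up to $k^2$ and tangential frequencies up to $k$ to a distant region. This makes about $k^{n+1}$ signals, and no bounded kernel can increase their number. On the other hand, the memory brings the $R^n$ modes of $y_0$ of frequency at most $R$ back to time $T$, with only polynomial damping. To cancel them one needs $k^{n+1}\gtrsim R^n$. For the converse we construct a kernel that turns each available signal into a different spatial mode.

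Three ingredients have antecedents. The polynomial damping of concentrated data is the mechanism of \cite{SV}; we need it for many modes at once and for rough or flat kernels. The count of signals adapts a determinant argument for harmonic functions \cite{Li,HMP}, together with a parabolic Caccioppoli inequality as in \cite{SS}. The removal of a kernel independent of $x$ by a Volterra transformation extends a computation of \cite{HP}.

Section \ref{S2} fixes the functional setting. Section \ref{S3} contains two singular value estimates, from which the negative results follow in Section \ref{S4}. In Section \ref{S5} we solve a moment problem for the equation without memory, and in Section \ref{S6} we deduce the positive results. Section \ref{S7} collects comments and open questions.

\section{Well-posedness and preliminary results}\label{S2}

In case (H) let $V=H^1_0(\Omega)$. In case (D) let $V$ consist of the functions $y\in L^2(0,1)$, locally absolutely continuous on $(0,1]$, with $\sqrt a\,y_x\in L^2$ and $y(1)=0$, and also $y(0)=0$ in (WD). Then $A$ is the self-adjoint operator of the form $\int a|\nabla y|^2$ on $V$. In case (D) we have $D(A)=\{y\in V:\ ay_x\in H^1\}$, and in (SD) its elements satisfy $(ay_x)(0)=0$; see \cite{ACF}.

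The embedding $V\subset L^2(\Omega)$ is compact. We write $0<\lambda_1\le\lambda_2\le\dots$ for the eigenvalues of $A$ and $(\phi_l)$ for a real orthonormal basis of eigenfunctions. The semigroup $e^{-tA}$ preserves positivity and is a contraction on $L^\infty(\Omega)$. Unlabelled norms are $L^2(\Omega)$ norms or operator norms. The constants $C,c>0$ may change from line to line.

Let $By$ denote the memory term in \eqref{sys}. For $y_0\in L^2(\Omega)$ and $f\in L^2(Q)$, the problem $y_t+Ay=By+f$, $y(0)=y_0$ has a unique solution in
\[
C([0,T];L^2(\Omega))\cap L^2(0,T;V)\cap H^1(0,T;V'),
\]
which depends continuously on the data. This follows from the case $b=0$ by Picard iteration. For \eqref{sys} we write
\[
y(T)=\Phi y_0+Lu .
\]

A \emph{trajectory} is a solution of the equation without memory, $v_t+Av=1_\omega u$, for some $L^2$ control $u$. A \emph{loop} in an interval $I$ is a trajectory vanishing at both ends of $I$; it is extended by zero outside $I$. We shall use the following known result.

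\begin{proposition}\label{P0}
Assume {\rm(G)} and let $\delta>0$. Every $v_0\in L^2(\Omega)$ is the initial value of a trajectory with $v(\delta)=0$. On a cube, the control can be chosen with norm at most $Ce^{C/\delta}\|v_0\|$.
\end{proposition}

See \cite{ACF} for (D) and \cite{LR,Mi} for (H). The cube reduces to the torus by odd reflection.

We say that $\beta\in L^\infty(\Omega)$ is the \emph{corner value} of $b$ if
\begin{equation}\label{corner}
\lim_{\eps\to0}\frac1{\eps^2}\int_0^\eps\!\!\int_0^\eps\|b(T-\tau,s,\cdot)-\beta\|_{L^1(\Omega)}\,ds\,d\tau=0 .
\end{equation}
A continuous kernel has the corner value $b(T,0,\cdot)$. A bounded measurable function $q(t,s,x)$ is called \emph{admissible} if it is Lipschitz in $(t,s)\in[0,T]^2$, uniformly in $x$. For a bounded function $g$ on $(0,\infty)$ we set $\hat g(\lambda)=\int_0^\infty g(s)e^{-\lambda s}ds$.

\begin{lemma}\label{Lg}
Let $g(s)=\exp(-\kappa s^{-\gamma})$ with $\kappa,\gamma>0$. Put $\sigma=\frac{1+\gamma}{2\gamma}$ and $\rho=\kappa^{1/(1+\gamma)}$. Then, for $\lambda\ge\lambda_1$,
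\[
c\exp\big(-4\rho\lambda^{1/(2\sigma)}\big)\le\hat g(\lambda)\le C\exp\big(-\rho\lambda^{1/(2\sigma)}\big).
\]
The index $\sigma$ decreases with $\gamma$, and $\sigma=\sigma_n$ exactly when $\gamma=\gamma_n$.
\end{lemma}

\begin{proof}
At $s_*=(\kappa/\lambda)^{1/(1+\gamma)}$ we have $\kappa s_*^{-\gamma}=\lambda s_*=\rho\lambda^{1/(2\sigma)}$. Splitting the integral at $s_*$ gives $\hat g(\lambda)\le(s_*+1/\lambda)e^{-\lambda s_*}$. Integrating only over $(s_*,2s_*)$ gives $\hat g(\lambda)\ge s_*e^{-3\lambda s_*}$.
\end{proof}

\section{Singular value estimates}\label{S3}

Fix concentric open cubes $O\subset O'$ with sides $2\ell$ and $4\ell$, such that $\overline{O'}\subset\Omega\setminus\overline\omega$. On $\overline{O'}$ the coefficient $a$ is positive and of class $C^1$. For an operator $R$ between Hilbert spaces let
\[
s_j(R)=\sup_{\dim U=j}\ \min_{u\in U,\ \|u\|=1}\|Ru\| .
\]
These are the singular values of $R$, and $s_j(R_1RR_2)\le\|R_1\|\,s_j(R)\,\|R_2\|$.

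\subsection{The effect of the control}

\begin{proposition}\label{P1}
For every bounded kernel there are $C,c>0$ such that
\[
s_j(1_OL)\le C\exp\big(-cj^{1/(n+1)}\big),\qquad j\ge1 .
\]
\end{proposition}

\begin{proof}
Put $\Lambda=\|b\|_\infty+2$. Let $y$ be the solution with $y_0=0$ and control $u$, multiplied by $e^{-\Lambda t}$. In $(0,T)\times O'$ it satisfies
\begin{equation}\label{shift}
y_t-\Div(a\nabla y)+\Lambda y=\tilde By:=\int_0^te^{-\Lambda(t-s)}b(t,s,x)y(s,x)\,ds .
\end{equation}
By Young's inequality, $\|\tilde By(\cdot,x)\|_{L^2(0,T)}\le\|y(\cdot,x)\|_{L^2(0,T)}$ for a.e.\ $x$. For $D\subset O'$ define the quadratic form
\[
E_D(u)=\int_0^T\!\!\int_D\big(|\nabla y|^2+y^2\big)\,dx\,dt .
\]
Let $D\subset D'\subset O'$ be concentric cubes with $\operatorname{dist}(D,\partial D')=d$. Multiply \eqref{shift} by $\chi^2y$, where $\chi=1$ on $D$, $\chi=0$ outside $D'$ and $|\nabla\chi|\le1/d$. The memory term is absorbed by $\Lambda y$, and we obtain
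\begin{equation}\label{cacc}
\|y(T)\|^2_{L^2(D)}+E_D(u)\le Cd^{-2}\int_0^T\!\!\int_{D'\setminus D}y^2\,dx\,dt .
\end{equation}

We also need a Poincar\'e inequality. Let $P\subset O'$ be a cube of side $\eps\le1$, and let $I\subset(0,T)$ be an interval of length at most $\eps^2$. Let $\zeta_P\in C_c^\infty(P)$ be a rescaled copy of a fixed bump, with integral $1$, and put $\bar y(t)=\int y\,\zeta_P\,dx$. Then $\|y-\bar y\|_{L^2(P)}\le C\eps\|\nabla y\|_{L^2(P)}$, and \eqref{shift} gives
\[
\eps^{n/2}|\bar y'|\le C\eps^{-1}\|\nabla y\|_{L^2(P)}+C\|\tilde By-\Lambda y\|_{L^2(P)} .
\]
If $\int_I\bar y\,dt=0$, then $\|\bar y\|_{L^2(I)}\le\eps^2\|\bar y'\|_{L^2(I)}$. Hence, under this single linear condition,
\begin{equation}\label{poinc}
\int_I\!\int_Py^2\le C\eps^2\int_I\!\int_P\big(|\nabla y|^2+y^2+|\tilde By|^2\big).
\end{equation}

Now let $m\ge1$ and $d=\ell/(2m)$. For $0\le i\le m$ let $D_i$ be the cube concentric with $O'$ of side $4\ell-2id$, and write $E_i=E_{D_i}$. Take $\eps=d/p$, where the integer $p$ will be fixed below. The set $(0,T)\times(D_{i-1}\setminus D_i)$ can be tiled by at most $N_0=C_pm^{n+1}$ cells $I\times P$ as above, with $C_p$ an integer.

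Impose the linear condition on each cell and sum \eqref{poinc}. Together with \eqref{cacc} this gives $E_i\le Cp^{-2}E_{i-1}$. We fix $p$, independent of $m$, so that
\[
E_i\le\tfrac14E_{i-1}\quad\text{on a subspace of codimension at most }N_0 .
\]
Moreover, $E_i\le E_{i-1}$ everywhere.

Let $U$ be a space of controls of dimension $2N_0$. We claim that some $u\in U\setminus\{0\}$ satisfies $E_m(u)\le2^{-m}E_0(u)$. We may assume that $E_m$ is positive definite on $U$, and then so is every $E_i$. The eigenvalues of $E_i$ relative to $E_{i-1}$ are at most $1$. By the min--max principle, at least $N_0$ of them are at most $1/4$. Thus $\det E_m\le4^{-mN_0}\det E_0$, and the claim follows.

Finally, $E_0(u)\le C\|u\|^2_{L^2(Q)}$, while \eqref{cacc} for $O\subset D_m$ gives $\|1_OLu\|^2\le CE_m(u)$. Therefore $s_{2N_0}(1_OL)\le C2^{-m/2}$ for every $m$, with $N_0=C_pm^{n+1}$.
\end{proof}

\subsection{The effect of the initial datum}

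In this subsection we assume one of the following.
\begin{itemize}
\item[(a)] The kernel $b$ has a corner value $\beta$. In this case we put $g\equiv1$, so that $\hat g(A)^{-1}=A$.
\item[(b)] We have $b=g(s)q(t,s,x)$, with $g$ as in Lemma \ref{Lg} and $q$ admissible. In this case we put $\beta=q(T,0,\cdot)$.
\end{itemize}
Divide $O$ into $N=(2\ell/r)^n$ cubes $x_i+(0,r)^n$, where $2\ell/r$ is an integer. Fix $\psi\in C_c^\infty((0,1)^n)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $\psi_i=r^{-n/2}\psi((x-x_i)/r)$, and let $J\xi=\sum_i\xi_i\psi_i$. Then $J:\R^N\to L^2(\Omega)$ is an isometry, and
\begin{equation}\label{J}
\|AJ\|\le Cr^{-2},\qquad\|A^{-1/2}J\|\le Cr,\qquad\sum_i|A\psi_i|\le Cr^{-2}N^{1/2}1_O .
\end{equation}
The second bound follows by duality from Poincar\'e's inequality on each small cube. Consequently
\begin{equation}\label{kr}
\|Ae^{-sA}J\|\le k_r(s):=Cr^{-2}\min\big(1,(s/r^2)^{-3/2}\big).
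\end{equation}
The integral of $k_r$ over $(0,\infty)$ is finite and independent of $r$. Given $\Gamma>0$, let $\Pi$ be the spectral projection of $A$ on $[0,\Gamma r^{-2}]$, and define
\[
Y=\hat g(A)^{-1}\Pi J,\qquad X=(AJ)^*\Phi Y .
\]
Thus $X$ is an $N\times N$ matrix.

\begin{proposition}\label{P2}
Assume {\rm(a)} or {\rm(b)}, and $\int_O|\beta|>0$. There are $\Gamma,\beta_0>0$ and $\vartheta\in(0,1]$ such that $s_{\lceil\vartheta N\rceil}(X)\ge\beta_0$ for all small $r$.
\end{proposition}

\begin{proof}
Define $\beta_0$ by $4\beta_0=|O|^{-1}\int_O|\beta|$. By \eqref{J} we have $\|(1-\Pi)J\|\le C/\Gamma$. Fix $\Gamma$ so that
\begin{equation}\label{Gam}
\|J^*\beta(1-\Pi)J\|\le\beta_0 .
\end{equation}
For $N\times N$ matrices we use the normalized Hilbert--Schmidt norm $\|\cdot\|_*=N^{-1/2}\|\cdot\|_{HS}$, which is at most the operator norm. All limits below are taken as $r\to0$.

\emph{Step 1: splitting.} The uncontrolled solution with datum $Y\xi$ is $e^{-tA}Y\xi+w$, where
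\[
w_t+Aw=Bw+G(t)\xi,\quad w(0)=0,\qquad G(t)=\int_0^tb(t,s,\cdot)e^{-sA}Y\,ds .
\]
We have $\|G(t)\|\le C$, uniformly in $t$ and $r$. In case (a) this follows from \eqref{kr}. In case (b) put
\[
P(s)=\hat g(A)^{-1}\int_s^\infty g(s')e^{-s'A}ds' .
\]
Then $0\le P(s)\le1$, $P(0)=1$, and $P$ is nonincreasing. The bound follows from an integration by parts:
\begin{equation}\label{ibp}
G(t)=q(t,0,\cdot)\Pi J-q(t,t,\cdot)P(t)\Pi J+\int_0^t\partial_sq(t,s,\cdot)P(s)\Pi J\,ds .
\end{equation}
By Duhamel's formula, $X=X_0+X_1+X_2$, where $X_0=J^*Ae^{-TA}Y$ and
\[
X_1=\int_0^T(Ae^{-\tau A}J)^*G(T-\tau)\,d\tau,\qquad X_2\xi=\int_0^T(Ae^{-\tau A}J)^*(Bw)(T-\tau)\,d\tau .
\]

\emph{Step 2: the terms $X_0$ and $X_2$.} The function $\lambda^{3/2}e^{-\lambda T}/\hat g(\lambda)$ is bounded on $[\lambda_1,\infty)$. So $\|X_0\|\le Cr$ by \eqref{J}.

The map $\mathcal S$ that sends a source term to the solution with zero initial datum is compact on $L^2(Q)$, by the Aubin--Lions lemma. We have $w=\mathcal S(G\xi)$ and $|X_2\xi|\le C\|w\|_{L^2(Q)}$. Hence $s_j(X_2)\le Cs_j(\mathcal S)$, and
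\[
\|X_2\|_*^2\le\frac CN\sum_{j\le N}s_j(\mathcal S)^2\to0 .
\]
These bounds and \eqref{kr} also give $\|X\|\le C_1$, with $C_1$ independent of $r$.

\emph{Step 3: $\|X_1-J^*\beta\Pi J\|_*\to0$.} We use that $\int_0^\infty Ae^{-\tau A}J\,d\tau=J$.

In case (b), the operator $P(s)A^{1/2}$ is bounded for each $s>0$, by Lemma \ref{Lg}. So $\|P(s)\Pi J\|\to0$ by \eqref{J}. Formula \eqref{ibp} and dominated convergence give
\[
\sup_{T/2\le t\le T}\|G(t)-q(t,0,\cdot)\Pi J\|\to0 .
\]
Moreover $\|q(t,0,\cdot)-\beta\|_\infty\le C(T-t)$, and $k_r$ concentrates at $0$. The claim follows, even in operator norm.

In case (a) we compare
\begin{align*}
X_1&=\iint_{\tau,s>0,\ \tau+s<T}(Ae^{-\tau A}J)^*\,b(T-\tau,s,\cdot)\,Ae^{-sA}\Pi J\,ds\,d\tau,\\
J^*\beta\Pi J&=\iint_{\tau,s>0}(Ae^{-\tau A}J)^*\,\beta\,Ae^{-sA}\Pi J\,ds\,d\tau .
\end{align*}
Let $R\ge1$. By \eqref{kr}, the parts of these integrals outside the square $(0,Rr^2)^2$ have norm at most $CR^{-1/2}$. The semigroup is positive and contractive on $L^\infty$, so \eqref{J} gives $\sum_i|e^{-\tau A}A\psi_i|\le Cr^{-2}N^{1/2}$ a.e. Therefore
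\[
\|fAe^{-\tau A}J\|_{HS}\le Cr^{-2}N^{1/2}\|f\|_{L^2(\Omega)}\qquad\text{for all }f\in L^\infty(\Omega).
\]
The difference of the two integrals over the square thus has $\|\cdot\|_*$ norm at most
\[
Cr^{-4}\int_0^{Rr^2}\!\!\int_0^{Rr^2}\|b(T-\tau,s,\cdot)-\beta\|_{L^2(\Omega)}\,ds\,d\tau .
\]
For fixed $R$ this tends to $0$, by \eqref{corner} and the boundedness of $b$. Letting $R\to\infty$ proves the claim.

\emph{Step 4: conclusion.} The matrix $J^*\beta J$ is diagonal, and
\[
\|J^*\beta J\|_*\ge\frac1N\sum_i\Big|\int\beta\psi_i^2\,dx\Big|\to4\beta_0 .
\]
For continuous $\beta$ this is a limit of Riemann sums. The general case follows by density in $L^1(O)$, since $\sum_i\psi_i^2\le CN$. By \eqref{Gam} and Steps 2 and 3, $\|X\|_*\ge2\beta_0$ for small $r$. For every $j\le N$ we then have
\[
4\beta_0^2\le\|X\|_*^2\le C_1^2\,\frac{j-1}N+s_j(X)^2 .
\]
It suffices to take $\vartheta=\min(1,\beta_0^2/C_1^2)$ and $j=\lceil\vartheta N\rceil$.
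\end{proof}

\section{Lack of null controllability for system (\ref{sys})}\label{S4}

\begin{theorem}\label{T1}
In case {\rm(D)} or {\rm(H)}, let $b$ be a bounded kernel with a corner value that is not a.e.\ zero in $\Omega\setminus\overline\omega$. Then there is $\rho_0>0$ such that $\G^{\sigma_n}_{\rho_0}\not\subset\NT$. In particular, $\G^\sigma_\rho\not\subset\NT$ for all $\sigma>\sigma_n$ and all $\rho>0$.
\end{theorem}

\begin{theorem}\label{T2}
In case {\rm(D)} or {\rm(H)}, let $b=\exp(-\kappa s^{-\gamma})q(t,s,x)$, with $\kappa>0$ and $0<\gamma<\gamma_n$. Assume that $q$ is admissible and that $q(T,0,\cdot)$ is not a.e.\ zero in $\Omega\setminus\overline\omega$. Then \eqref{sys} is not null controllable at time $T$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
We are in case (a) or (b) of Section \ref{S3}, and we can choose the cubes so that $\int_O|\beta|>0$. Let $\mathcal H$ be $L^2(\Omega)$ or a class $\G^\sigma_\rho$ with its Hilbert norm, and suppose that $\mathcal H\subset\NT$. Then $\Phi(\mathcal H)$ lies in the range of $L$. By Douglas' lemma \cite{Do}, there is a bounded operator $\mathcal C:\mathcal H\to L^2(Q)$ with $\Phi=L\mathcal C$ on $\mathcal H$.

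The functions $A\psi_i$ are supported in $O$, so $X=(AJ)^*(1_OL)\,\mathcal CY$. Propositions \ref{P1} and \ref{P2} give
\[
\beta_0\le Cr^{-2}\exp\big(-c(\vartheta N)^{1/(n+1)}\big)\,\|\mathcal C\|\,\|Y\|_{\R^N\to\mathcal H}.
\]
Recall that $N=(2\ell/r)^n$. We obtain $\eta>0$, independent of $\mathcal H$, such that
\begin{equation}\label{low}
\|Y\|_{\R^N\to\mathcal H}\ge\exp\big(\eta r^{-1/\sigma_n}\big)\qquad\text{for all small }r .
\end{equation}

In case (a) take $\mathcal H=\G^{\sigma_n}_{\rho_0}$. Then
\[
\|Y\|_{\R^N\to\mathcal H}\le\Gamma r^{-2}\exp\big(\rho_0\Gamma^{1/(2\sigma_n)}r^{-1/\sigma_n}\big).
\]
This contradicts \eqref{low} if $\rho_0\Gamma^{1/(2\sigma_n)}<\eta$. The last assertion of Theorem \ref{T1} holds because $\G^{\sigma_n}_{\rho_0}\subset\G^\sigma_\rho$ for $\sigma>\sigma_n$.

In case (b) take $\mathcal H=L^2(\Omega)$. Lemma \ref{Lg} gives $\|Y\|\le1/\hat g(\Gamma r^{-2})\le C\exp(Cr^{-1/\sigma})$ with $\sigma>\sigma_n$. This again contradicts \eqref{low}.
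\end{proof}

For kernels invariant under time translation, no regularity is needed.

\begin{corollary}
Let $b=M(t-s,x)$ with $M\in L^\infty((0,T_0)\times\Omega)$. The conclusion of Theorem \ref{T1} holds for almost every $T<T_0$ such that $M(T,\cdot)$ is not a.e.\ zero in $\Omega\setminus\overline\omega$. If {\rm(G)} holds and $|\partial\omega|=0$, then \eqref{sys} is null controllable at almost every $T<T_0$ if and only if $M=0$ a.e.\ in $(0,T_0)\times(\Omega\setminus\omega)$.
\end{corollary}

\begin{proof}
At every Lebesgue point $T$ of $M:(0,T_0)\to L^1(\Omega)$, the corner value is $M(T,\cdot)$. This proves the first assertion and the necessity in the second. If $M$ vanishes outside $\omega$, the memory term can be absorbed in the control, and Proposition \ref{P0} applies.
\end{proof}

\section{A moment problem for the equation without memory}\label{S5}

The positive results rest on the following construction.

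\begin{proposition}\label{P3}
Assume {\rm(G)} and let $I$ be a bounded open interval. There is $h\in C_c^\infty(I;L^\infty(\Omega))$ with the following property. For all $\sigma<\sigma_n$, $\rho>0$ and $F\in\G^\sigma_\rho$, there is a loop $v$ in $I$ such that
\begin{equation}\label{mom}
\int_Ih(s,x)v(s,x)\,ds=F(x)\qquad\text{for a.e. }x\in\Omega .
\end{equation}
In case {\rm(D)} the same holds for $\sigma=2$ and $\rho\ge\rho_1$, where $\rho_1$ depends only on $a$, $\omega$ and $|I|$.
\end{proposition}

Every nonzero multiple of $h$ has the same property. We treat the three cases of (G) in turn.

\subsection{The degenerate equation}

Put $\nu=2-\alpha>0$. The condition $xa'\le\alpha a$ implies $a(x)\ge a(1)x^\alpha$. Define
\[
e_0(x)=\int_0^x\frac{d\xi}{a(\xi)}\ \text{ in (WD)},\qquad e_0(x)=1\ \text{ in (SD)},\qquad e_1(x)=\int_x^1\frac{d\xi}{a(\xi)} .
\]

\begin{lemma}\label{Leig}
There are $c,C,m>0$ such that $cl^2\le\lambda_l\le Cl^2$ and $|\phi_l|\le Cl^m\min(e_0,e_1)$ for all $l\geq1$.
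\end{lemma}

\begin{proof}
The upper bound for $\lambda_l$ holds because $a$ is bounded and $H_0^1\subset V$. For the lower bound let $\xi_i=(i/l)^{2/\nu}$, and let $y\in V$ vanish at $\xi_1,\dots,\xi_{l-1}$. Recall that $y(\xi_l)=y(1)=0$. On each interval $(\xi_i,\xi_{i+1})$, the Cauchy--Schwarz inequality bounds $\int y^2$ by $\int ay_x^2$ times
\[
\int_{\xi_i}^{\xi_{i+1}}\frac{\xi-\xi_i}{a(\xi)}\,d\xi\le C\Big(\int_{\xi_i}^{\xi_{i+1}}\xi^{-\alpha/2}d\xi\Big)^2\le\frac C{l^2}.
\]
The min--max principle gives $\lambda_l\ge cl^2$.

Next, $\|a\phi_l'\|_\infty\le C\|a\phi_l'\|_{H^1}\le C\lambda_l$. This gives $|\phi_l|\le C\lambda_le_1$, and also $|\phi_l|\le C\lambda_le_0$ in (WD).

In (SD) we have $|a\phi_l'(x)|\le\lambda_l\int_0^x|\phi_l|$. Suppose that $\int_0^x|\phi_l|\le Rx^{1-t}$ for some $t\in[0,1/2]$. This is true for $t=1/2$ and $R=1$. Then
\[
|\phi_l(x)|\le C\lambda_lR\int_x^1\xi^{\nu-1-t}d\xi\le C\lambda_lR\,x^{-(t-\nu/2)_+} .
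\]
After a number of iterations that depends only on $\nu$, we obtain $\|\phi_l\|_\infty\le Cl^m$.
\end{proof}

\begin{lemma}\label{Lw}
Let $P>0$ and $p_l=2\pi il/P$. There are complex valued functions $w_l\in D(A)$, $l\ge1$, such that $(p_l+A)w_l$ is supported in $\omega$, $w_l$ has no zero in $(0,1)$, and
\[
\|w_l\|+\|(p_l+A)w_l\|\le Ce^{C\sqrt l},\qquad\|\phi_l/w_l\|_\infty\le Cl^m .
\]
\end{lemma}

\begin{proof}
Write $p=p_l$ and $Sf(x)=\int_0^xa(\xi)^{-1}\int_0^\xi f(\xi')\,d\xi'\,d\xi$. Since $e_0$ is nondecreasing,
\[
S(e_0x^{j\nu})\le\frac{e_0(x)\,x^{(j+1)\nu}}{a(1)(j\nu+1)(j+1)\nu},\qquad\text{so that}\qquad 0\le S^je_0\le\frac{C^j}{j!^2}\,x^{j\nu}e_0 .
\]
Hence $W_0=\sum_{j\ge0}p^jS^je_0$ converges, $|W_0|\le e^{C\sqrt{|p|}}e_0$, and $W_0/e_0\to1$ as $x\to0$. The function $ae_0'$ is constant, and $aW_0'=ae_0'+p\int_0^xW_0$. Thus $(aW_0')'=pW_0$, and $W_0$ satisfies the boundary condition at $0$. It also has finite energy, because $1/a$ is integrable in (WD) and $x^2/a$ is bounded in (SD).

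We claim that $|W_0|\ge e_0$. On the largest interval $(0,x_*)$ where $W_0\neq0$, we use $\re p=0$ to get
\[
\big(a|W_0|'\big)'=a\,\frac{|W_0'|^2-(|W_0|')^2}{|W_0|}\ge0 .
\]
As $x\to0$, we have $a|W_0|'\to ae_0'$ and $|W_0|-e_0\to0$. So $|W_0|\ge e_0$ on $(0,x_*)$, which forces $x_*=1$.

Fix $[x_1,x_2]\subset\omega$ with $x_1<x_2$. The same argument, started from $x=1$ and with $\alpha$ replaced by $0$, gives a solution $W_1$ of $(aW_1')'=pW_1$ on $[x_1,1]$ with $e_1\le|W_1|\le e^{C\sqrt{|p|}}e_1$.

On $[x_1,x_2]$, both $|W_0|$ and $|W_1|$ are bounded below independently of $l$. By the equation, their $C^2$ norms there are at most $Ce^{C\sqrt l}$. They therefore have logarithms on $[x_1,x_2]$ with $C^2$ norms at most $Ce^{C\sqrt l}$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ near $x_1$ and to $0$ near $x_2$. Set
\[
w_l=\begin{cases}W_0&\text{on }(0,x_1],\\ \exp\big(\chi\log W_0+(1-\chi)\log W_1\big)&\text{on }[x_1,x_2],\\ W_1&\text{on }[x_2,1).\end{cases}
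\]
On $[x_1,x_2]$ we have $|w_l|=|W_0|^\chi|W_1|^{1-\chi}$, which lies between $c$ and $Ce^{C\sqrt l}$. The first estimate follows from these bounds, and the second from Lemma \ref{Leig}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3} in case {\rm(D)}]
We may assume that $I=(-P,3P)$. The series
\[
h_0(s,x)=\sum_{l\ge1}e^{-\sqrt l}\,\re\Big(e^{-p_ls}\,\frac{\phi_l(x)}{w_l(x)}\Big)
\]
defines a $P$-periodic element of $C^\infty(\R;L^\infty(\Omega))$. Let $h$ be the product of $h_0$ with a function in $C_c^\infty(I)$ equal to $1$ on $[0,2P]$.

Let $F=\sum F_l\phi_l\in\G^2_{\rho_1}$. By Lemma \ref{Leig}, $|F_l|\le Ce^{-c\rho_1\sqrt l}$. If $\rho_1$ is large enough, Lemma \ref{Lw} shows that
\[
Z(s)=\frac2P\sum_{l\ge1}e^{\sqrt l}F_l\,\re\big(e^{p_ls}w_l\big)
\]
converges, together with its control, and is a $P$-periodic trajectory. By the orthogonality of the exponentials, $\int_0^Ph_0Z\,ds=\sum F_l\phi_l=F$.

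Let $z$ be a trajectory on $[0,P]$ with $z(0)=Z(0)$ and $z(P)=0$. Put $v=Z-z$ on $[0,P]$ and $v(s)=z(s-P)$ on $[P,2P]$. The two pieces agree at $s=P$, so $v$ is a loop. As $h_0$ is periodic, $\int hv\,ds=\int_0^Ph_0Z\,ds=F$. Finally, $\G^2_{\rho_1}$ contains all the other classes in the statement.
\end{proof}

\subsection{The heat equation}

\begin{proof}[Proof of Proposition \ref{P3} on a cube]
We may take $\Omega=(0,\pi)^n$. Let $V_k$ be the span of the functions $\prod_i\sin(l_ix_i)$ with $1\le l_i\le k$. For $j\ge1$ put
\[
k_j=j^22^{jn},\qquad R_j=2^jk_j,\qquad\delta_j=\frac{|I|}{6k_j},\qquad R_0=0 .
\]
For $\mu\in\{0,\dots,2^j-1\}^n$ put $c_{j,\mu}(x)=\prod_i\cos(\mu_ik_jx_i)$.

\emph{Step 1: high frequencies are modulated low frequencies.} Every $F\in V_{R_j}$ can be written as
\begin{equation}\label{alg}
F=\sum_\mu c_{j,\mu}f_\mu,\qquad f_\mu\in V_{k_j},\qquad\|f_\mu\|\le2^nR_j^{n/2}\|F\| .
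\end{equation}
To see this, let $k=k_j$. In one variable we have, for $\mu\ge1$ and $1\le l\le k$,
\[
\sin((\mu k+l)x)=2\cos(\mu kx)\sin(lx)+\sin((\mu k-l)x).
\]
When this identity is iterated, $\mu$ decreases strictly at each step. So each sine of frequency at most $R_j$ equals $\sum_\mu\cos(\mu kx)f_\mu$, where each $f_\mu$ is $0$, $\sin(lx)$ or $2\sin(lx)$ for some $l\le k$. Taking tensor products and summing over the $R_j^n$ basis functions gives \eqref{alg}.

\emph{Step 2: one short loop.} Since $\sum_j2^{jn}\cdot3\delta_j=\frac12|I|\sum_jj^{-2}<|I|$, a compact subinterval of $I$ contains disjoint open intervals $I_{j,\mu}$ of length $3\delta_j$. Let $\zeta_{j,\mu}\ge0$ be a rescaled copy of a fixed smooth bump, with integral $1$ and support in the middle third of $I_{j,\mu}$. We claim that for each $f\in V_{k_j}$ there is a loop $v$ in $I_{j,\mu}$ with $\int\zeta_{j,\mu}v\,ds=f$, whose control has norm at most $Ce^{Ck_j}\|f\|$.

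Translate time so that $I_{j,\mu}=(0,3\delta_j)$. Define $f^0\in V_{k_j}$ by $\int\zeta_{j,\mu}(s)e^{-sA}f^0ds=f$. Then
\[
\|f^0\|\le e^{2n\delta_jk_j^2}\|f\|\le e^{Ck_j}\|f\| .
\]
Let $z$ be a trajectory that starts from $f^0$ and vanishes for $s\ge\delta_j$. Take $v=e^{-sA}f^0-z$ on $[0,2\delta_j]$, and steer $v$ to zero during the last third. By Proposition \ref{P0}, the two controls cost a factor $Ce^{C/\delta_j}\le Ce^{Ck_j}$. This proves the claim.

\emph{Step 3: summation.} Define
\[
h(s,x)=\sum_{j,\mu}e^{-k_j}\zeta_{j,\mu}(s)\,c_{j,\mu}(x).
\]
The series converges uniformly with all its derivatives. Let $F\in\G^\sigma_\rho$, and let $F_j$ be its projection on $V_{R_j}\ominus V_{R_{j-1}}$. Then $\|F_j\|\le C\exp(-\rho R_{j-1}^{1/\sigma})$. Decompose $F_j=\sum_\mu c_{j,\mu}f_{j,\mu}$ as in \eqref{alg}, and let $v_{j,\mu}$ be the loop of Step 2 for $f=e^{k_j}f_{j,\mu}$.

The condition $\sigma<\sigma_n$ means that $(n+1)/\sigma>n$, so $R_{j-1}^{1/\sigma}/k_j\to\infty$. The norms of the controls are therefore summable, and $v=\sum v_{j,\mu}$ is a loop in $I$. As the intervals are disjoint, $\int hv\,ds=\sum_{j,\mu}c_{j,\mu}f_{j,\mu}=F$.
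\end{proof}

\begin{proof}[Proof of Proposition \ref{P3} when $\Omega\setminus\omega$ is compact]
Split $I$ into two halves $I_1$ and $I_2$. Take an open cube $\Omega^\sharp\supset\overline\Omega$, with control region $\Omega^\sharp\setminus\overline\Omega$. Let $h^\sharp$ be the function just constructed for this cube and the interval $I_1$. Put $h=h^\sharp+\zeta(s)$, where $\zeta\in C_c^\infty(I_2)$ and $\int\zeta^2=1$.

Let $F\in\G^\sigma_\rho$. Increasing $\sigma$ if necessary, we assume that $1<\sigma<\sigma_n$. We have $\|\Delta^jF\|\le C^{j+1}(2j)!^\sigma$ for all $j$. By the theorem on elliptic iterates \cite[Chapter 8]{LM}, this bound implies that $F$ is locally of Gevrey order $\sigma$ in $\Omega$. Let $\chi\in C_c^\infty(\Omega)$ be of Gevrey order $\sigma$ and equal to $1$ near $\Omega\setminus\omega$. Then $\chi F$ belongs to some class $\G^\sigma_{\rho'}$ of the cube. So there is a loop $v^\sharp$ in $I_1$, for the cube, with $\int h^\sharp v^\sharp ds=\chi F$.

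Choose $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ on the support of $\chi$, and set
\[
v=\chi_1v^\sharp+\zeta(s)(1-\chi)F .
\]
Then $v_t+Av$ is square integrable and vanishes outside $\omega$. Hence $v$ is a loop, and it satisfies \eqref{mom}.
\end{proof}

\section{Null controllability for system (\ref{sys})}\label{S6}

Throughout this section we assume (G). We let $h$ and $\rho_1$ be given by Proposition \ref{P3} for the interval $I=(3T/8,T/2)$.

\begin{theorem}\label{T3}
Assume {\rm(G)}. Let $b_0=b_0(t,s)$ be any bounded kernel independent of $x$, and let $\eps>0$. There is a kernel $b$ with
\[
|b(t,s,x)-b_0(t,s)|\le\eps s
\]
such that $\G^\sigma_\rho\subset\NT$ for all $\sigma<\sigma_n$ and all $\rho>0$. In case {\rm(D)} we also have $\G^2_{\rho_1}\subset\NT$.
\end{theorem}

If $b_0$ has a corner value, then $b$ has the same one. So the index in Theorem \ref{T1} cannot be lowered.

\begin{theorem}\label{T4}
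Assume {\rm(G)} and let $g(s)=\exp(-\kappa s^{-\gamma})$. Suppose that $\gamma>\gamma_n$ and $\kappa>0$, or that we are in case {\rm(D)} with $\gamma=1/3$ and $\kappa\ge\rho_1^{4/3}$.
\begin{itemize}
\item[(i)] For every $\eps>0$ there is an admissible $q$, with $|q-1|\le\eps$ and $q(T,0,\cdot)=1$, such that \eqref{sys} with $b=gq$ is null controllable at time $T$.
\item[(ii)] There is an admissible $q\ge0$, equal to $1$ near $(t,s)=(T,0)$ and to $0$ for $t\le5T/8$, with the following property. The kernel $b=gq$ extends to all times and is independent of $t$ for $t\ge3T/4$. Every $y_0\in L^2(\Omega)$ can be driven to rest: there is a control with $u(t)=0$ and $y(t)=0$ for all $t\ge T$.
\end{itemize}
\end{theorem}

We first remove the kernel $b_0$ by a change of unknown. Fix a bounded Borel representative of $b_0$, and let $B_0$ be its memory operator.

\begin{lemma}\label{LK}
There is a Borel function $K$ on $\{0\le\tau\le t\le T\}$, with $|K(t,\tau)|\le C\tau$, such that
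\begin{equation}\label{K}
K(t,\tau)=\int_0^\tau b_0(t-\tau+\xi,\xi)\,d\xi+\int_0^\tau\!\!\int_\xi^{t-\tau+\xi}b_0(t-\tau+\xi,s)K(s,\xi)\,ds\,d\xi .
\end{equation}
Put $(\K v)(t)=v(t)+\int_0^tK(t,\tau)v(\tau)\,d\tau$. If $v_t+Av=f\in L^2(Q)$ and $v(0)=y_0$, then $y=\K v$ solves
\[
y_t+Ay=B_0y+\K f,\qquad y(0)=y_0 .
\]
\end{lemma}

\begin{proof}
Solve \eqref{K} by successive approximations. By induction, the $j$th term of the series is bounded by
\[
\frac{\|b_0\|_\infty^j\,\tau^j(t-\tau)^{j-1}}{j!\,(j-1)!},\qquad j\ge1 .
\]
This gives $K$ and its bound. Multiply \eqref{K} by $e^{-\lambda\tau}$, integrate over $0<\tau<t$, and substitute $t'=t-\tau+\xi$. We find that $m_\lambda=\K(e^{-\lambda\,\cdot})$ satisfies
\[
m_\lambda(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-t')}(B_0m_\lambda)(t')\,dt' .
\]
Hence the identity
\[
(\K z)(t)=z(0)+\int_0^t(B_0\K z+\K z')\,dt',\qquad0\le t\le T,
\]
holds for $z=e^{-\lambda t}$ and every real $\lambda$. These functions span a dense subspace of $H^1(0,T)$, so it holds for all $z\in H^1(0,T)$. We apply it to each coefficient $z=\langle v,\phi_l\rangle$.
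\end{proof}

Let $L_0u$ be the final state of the equation without memory, with zero initial datum and control $u$. Put $m(\lambda)=m_\lambda(T)$ and
\[
(\mathcal Vu)(t)=u(t)+\int_0^tK(T,T-t+t')\,u(t')\,dt' .
\]
The Volterra operator $\mathcal V$ is invertible on $L^2(Q)$, and its inverse is causal. If $v$ is the trajectory with datum $y_0$ and control $u$, then Duhamel's formula and Fubini's theorem give
\begin{equation}\label{final}
(\K v)(T)=m(A)y_0+L_0\mathcal Vu .
\end{equation}

We can now define the perturbed kernel. Choose $t_1\in[T/2,T)$ with $(T-t_1)\sup|K|\le1/2$. Let $\theta_0$ be smooth and nondecreasing, equal to $0$ on $[0,t_1]$ and to $1$ near $T$. Put $\theta=\K\theta_0$. Let $\tilde h$ be the solution of the Volterra equation
\begin{equation}\label{ht}
\tilde h(\tau,x)+\int_\tau^{T/2}K(t,\tau)\tilde h(t,x)\,dt=h(\tau,x),\qquad0<\tau<T/2,
\end{equation}
extended by zero for $\tau\ge T/2$. It is bounded and vanishes near $\tau=T/2$. By construction,
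\begin{equation}\label{adj}
\int_0^{T/2}\tilde h\,\K v\,ds=\int_0^{T/2}h\,v\,ds\qquad\text{for all }v\in L^2(Q).
\end{equation}
For $\eps'>0$ we set
\begin{equation}\label{b}
b(t,s,x)=b_0(t,s)+\eps'\theta(t)\tilde h(s,x).
\end{equation}

\begin{proposition}\label{P4}
For the kernel \eqref{b}, we have $y_0\in\NT$ whenever $Am(A)y_0$ belongs to one of the classes $\G^\sigma_\rho$ of Proposition \ref{P3}.
\end{proposition}

\begin{proof}
Let $z_\lambda(t)=\int_0^te^{-\lambda\xi}\theta_0(t-\xi)\,d\xi$ and $\Theta(\lambda)=(\K z_\lambda)(T)$. The function $z_\lambda$ is nondecreasing and vanishes on $[0,t_1]$. By the choice of $t_1$,
\[
\Theta(\lambda)\ge\tfrac12z_\lambda(T)\ge c/\lambda\qquad\text{for }\lambda\ge\lambda_1 .
\]
Hence $F=-\Theta(A)^{-1}m(A)y_0$ belongs to $\G^\sigma_\rho$.

We choose a control $u$ in three stages. On $(0,3T/8)$ it steers $y_0$ to zero for the equation without memory. On $I$ it produces a loop $v$ with $\eps'\int_Ihv\,ds=F$, by Proposition \ref{P3}. These two stages determine $\tilde u=\mathcal Vu$ on $(0,T/2)$. By Proposition \ref{P0}, we can extend $\tilde u$ to $(0,T)$ so that $L_0\tilde u=0$. We then put $u=\mathcal V^{-1}\tilde u$, which by causality agrees with the previous choice on $(0,T/2)$.

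Let $v$ now denote the solution of
\[
v_t+Av=\theta_0(t)F+1_\omega u,\qquad v(0)=y_0,
\]
and let $y=\K v$. On $[0,T/2]$ the function $v$ is the trajectory chosen above. So \eqref{adj} gives $\eps'\int_0^{T/2}\tilde hy\,ds=F$. Since $\theta$ vanishes on $[0,T/2]$, Lemma \ref{LK} yields
\[
y_t+Ay=B_0y+\theta(t)F+1_\omega\K u=By+1_\omega\K u .
\]
Thus $y$ solves \eqref{sys} with the control $\K u$. By \eqref{final} and linearity,
\[
y(T)=m(A)y_0+L_0\tilde u+\Theta(A)F=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $h$ vanishes near $\tau=0$ and $|K(t,\tau)|\le C\tau$, equation \eqref{ht} gives $|\tilde h(\tau,x)|\le C\tau$. So $|b-b_0|\le\eps s$ if $\eps'$ is small. Moreover,
\[
m(\lambda)=e^{-\lambda T}+\int_0^TK(T,\tau)e^{-\lambda\tau}d\tau ,
\]
so $\lambda m(\lambda)$ is bounded on $[\lambda_1,\infty)$. Hence $Am(A)$ preserves every class $\G^\sigma_\rho$, and Proposition \ref{P4} applies.
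\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\sigma$ and $\rho$ be as in Lemma \ref{Lg}. The assumptions on $\gamma$ and $\kappa$ ensure that $\G^\sigma_\rho$ is one of the classes of Proposition \ref{P3}.

(i) Take $b_0(t,s)=g(s)$ and put $g_1(\tau)=\int_0^\tau g\le\tau g(\tau)$. Equation \eqref{K} becomes
\[
K(t,\tau)=g_1(\tau)+\int_0^\tau\!\!\int_\xi^{t-\tau+\xi}g(s)K(s,\xi)\,ds\,d\xi .
\]
Gronwall's lemma gives $|K(t,\tau)|\le Cg_1(\tau)$. It follows that
\[
\lambda|m(\lambda)|\le\lambda e^{-\lambda T}+C\hat g(\lambda)\le C\exp\big(-\rho\lambda^{1/(2\sigma)}\big).
\]
So $Am(A)$ maps $L^2(\Omega)$ into $\G^\sigma_\rho$. By Proposition \ref{P4}, the system with kernel \eqref{b} is null controllable.

This kernel equals $gq$, with $q=1+\eps'\theta(t)\tilde h(s,x)/g(s)$. It remains to check the properties of $q$. Differentiating the equation for $K$ gives $|\partial_\tau K|\le Cg(\tau)$ and $|\partial_tK|\le C$. Hence $\theta$ is Lipschitz, and \eqref{ht} gives $|\tilde h|\le Cg_1$ and $|\partial_\tau\tilde h|\le Cg$. Since $g'/g$ is decreasing, we have $g_1g'\le g^2$. Therefore
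\[
|\tilde h/g|\le C\tau,\qquad|\partial_\tau(\tilde h/g)|\le C+Cg_1g'/g^2\le C .
\]
So $q$ is admissible, $q(T,0,\cdot)=1$, and $|q-1|\le\eps$ if $\eps'$ is small.

(ii) Let $\delta=T/8$, so that $I=(3\delta,4\delta)$, and scale $h$ so that $|h|\le1/2$. Let $\tilde g$ be smooth on $(0,\infty)$, with $0<\tilde g\le1$, equal to $g$ on $(0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Let $\theta_1\ge0$ be smooth, equal to $0$ on $[0,5\delta]$ and to $1$ on $[6\delta,\infty)$. Set
\[
b(t,s,x)=\theta_1(t)\big(\tilde g(s)+h(s,x)\big).
\]
Then $q=b/g$ is admissible and has the stated form.

Let $y_0\in L^2(\Omega)$. Take a trajectory $z$ with $z(0)=(1-e^{-\delta A})^{-1}y_0$, which is uncontrolled on $[0,2\delta]$ and vanishes on $[3\delta,\infty)$. The trajectory $y^1(s)=z(s)-z(s+\delta)$ equals $e^{-sA}y_0$ on $[0,\delta]$ and vanishes on $[3\delta,\infty)$. Moreover,
\[
\int_\delta^\infty y^1ds=\int_\delta^{2\delta}z\,ds=\int_\delta^\infty e^{-sA}y_0\,ds .
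\]
Consequently,
\[
F:=\int_0^\infty\tilde g\,y^1ds=\int_0^\infty\tilde g(s)e^{-sA}y_0\,ds .
\]
The Laplace transform of $\tilde g$ is at most $\hat g(\lambda)+e^{-\lambda\delta/2}/\lambda$. So $F\in\G^\sigma_\rho$ by Lemma \ref{Lg}.

Choose a loop $v$ in $I$ with $\int hv\,ds=-F$, and put
\[
y(s)=y^1(s)+v(s)-v(s-\delta).
\]
This trajectory starts from $y_0$. It vanishes, together with its control, for $s\ge5\delta$. The last two terms are supported where $\tilde g=1$, and their integrals cancel. Only $v(s)$ meets the support of $h$. Hence
\[
\int_0^{5\delta}(\tilde g+h)\,y\,ds=F-F=0 .
\]
The memory term thus vanishes at all times along $y$. So $y$ solves \eqref{sys} and stays at rest after time $5\delta$.
\end{proof}

\section{Comments}\label{S7}

\subsection{Kernels independent of $x$}

The dependence on $x$ in Theorem \ref{T3} is essential. Consider the heat equation on a cube, with $\Omega\setminus\overline\omega\ne\emptyset$ and $b\equiv1$. Then
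\[
K(t,\tau)=\sum_{j\ge1}\frac{\tau^j(t-\tau)^{j-1}}{j!\,(j-1)!}\ge\tau ,
\]
so $m(\lambda)\ge c\lambda^{-2}$. By \eqref{final}, $y_0\in\NT$ if and only if $m(A)y_0$ lies in the range of $L_0$. The functions in this range are real analytic in $\Omega\setminus\overline\omega$.

Given $\sigma>1$, take a nonzero $F\in C_c^\infty(\Omega\setminus\overline\omega)$ of Gevrey order $\sigma'\in(1,\sigma)$. Then $y_0=m(A)^{-1}F$ belongs to every class $\G^\sigma_\rho$, but not to $\NT$. On the other hand, $K$ and $h$ are smooth in this case, so the perturbation \eqref{b} is smooth. It makes all the classes with $\sigma<1+1/n$ controllable.

\subsection{The hypothesis at the corner}

Theorem \ref{T2} needs some structural assumption on the kernel. Let $b(t,s)=k(T-t,s)$, where $k$ is bounded, supported in $[0,T/3]^2$, and satisfies $k(\tau,s)=-k(s,\tau)$. Then
\[
m(\lambda)=e^{-\lambda T}+\iint k(\tau,s)e^{-\lambda(\tau+s)}ds\,d\tau=e^{-\lambda T}.
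\]
Under (G), formula \eqref{final} shows that this system is null controllable. Yet $k$ may equal $\tau-s$ near the origin, and so vanish there only to first order.

\subsection{Open questions}

For $n\ge2$ we have not decided whether the critical values $\sigma_n$ and $\gamma_n$ are attained. We also do not know whether they remain optimal for every smooth domain and every control region. Proposition \ref{P3} is the only place where the special geometry in (G) is needed. In case (D), it would be interesting to find the exact critical radius $\rho$ at the index $\sigma=2$.

\end{document}
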